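# A Minimax Characterization of the Two-Model Approach to Learning Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to decide whom to treat is to fit one model to the treated outcomes, fit another to the control outcomes, and treat where the first exceeds the second. We determine how well the best such method can compete with a class of treatment rules, for every class that contains the two constant rules. The setting is a randomized experiment with binary outcomes and $n$ units per arm. The two fitting algorithms are arbitrary, and they may share all covariates and a random seed, but not outcomes. Their minimax regret over all distributions equals
$$\max_{m\ge1}\ \min\Big\{\frac1m,\ \sqrt{\frac{S^*(m)}{mn}}\Big\}$$
up to a factor $n^{o(1)}$ that is uniform over classes. Here $S^*(m)$ is the largest number of cells into which $m$ rules of the class divide the covariate space. Hence, if $S^*(m)$ grows like $m^D$ with $D\ge1$, the regret is $n^{-1/(D+1)+o(1)}$, whereas a single model fitted to both arms attains $O(n^{-1/2})$. The lower bound holds even when the optimal rule belongs to the class. The upper bound places no limit on computation.

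## 1 Introduction

To assign a treatment well, we need the sign of a conditional difference: is a good outcome more likely with the treatment or without it? Each training unit reveals only one of its two potential outcomes. The simplest response is to model the two arms separately and subtract. This is called the two-model approach, or T-learner. The alternative is to fit a single decision function to both arms at once.

Goh and Rudin [8] argued for the alternative. They introduced a conditional-difference loss and bounded it by a surrogate that couples the arms. Because this surrogate is tighter than a sum of separate losses, they expected a single model to be more accurate. Yet in their experiments a difference of two support vector machines, or of two random forests, often came first. A comparison of upper bounds cannot settle the matter, and neither can a comparison of particular algorithms. The underlying question is whether separate fitting itself loses anything, and how much.

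This work answers that question in the minimax sense, for binary outcomes in a balanced randomized experiment, and for every class of rules containing "treat everyone" and "treat no one."

1) We give a formula for the minimax regret of two-model learners. It holds up to a factor $n^{o(1)}$ that does not depend on the class. The regret of a single model is controlled by the VC dimension, which concerns how rules label a set of units. The regret of two models is controlled by the dual growth function, which counts the units that a set of rules can tell apart.

2) The formula identifies the classes for which separate fitting preserves the root-$n$ exponent. They are exactly those whose dual growth function is at most $m^{1+o(1)}$. For every other VC class, separate fitting loses a power of $n$ along a sequence of sample sizes, whatever the base learners are.

3) The upper bound comes from a new two-model learner. It orders the covariate space, rounds success counts at every scale of that order, and lets the finest scale that detects a difference make the decision.

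The work closest to our question is that of Künzel et al. [14]. They bound the estimation error of the T-learner by the rates of the two outcome regressions, and explain why it cannot exploit a simple effect when one arm is much smaller than the other. Nie and Wager [15] and Kennedy [11] illustrate how subtracting two regularized fits creates spurious effects, and propose estimators that pool the arms. Kennedy et al. [12] obtain minimax rates for effect estimation over all estimators. These results concern estimation of the effect. They do not determine the regret of the best pair of separately trained scores, which need not estimate the outcome probabilities at all.

A second line of work learns rules directly [18, 13, 3]. It attains regret of order $\sqrt{d/n}$ for a class of VC dimension $d$, and this is our benchmark. It is also known that an accurate regression within a given model need not yield the best rule [17, 7]. That mismatch can be repaired by changing the model or the loss. Our lower bound applies to every such change that keeps the outcomes of the two arms apart.

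Several of our tools come from elsewhere. The growth exponent of a dual class was studied by Assouad [2]. Our ordering is an approximate version of the spanning paths with low crossing number of Chazelle and Welzl [5], obtained by an $\varepsilon$-net argument [9]. Rounding with a shared random offset is used in replicable learning [10]. One step of the lower bound uses the sampling argument for unique coverage from [6].

## 2 Problem Setting

A unit has covariates $X\sim P$ in a space $\mathcal X$, and potential outcomes $Y^T,Y^C\in\{-1,1\}$. Let
$$\eta_T(x)=\mathbb P(Y^T=1\mid X=x),\qquad \eta_C(x)=\mathbb P(Y^C=1\mid X=x),\qquad \tau=\eta_T-\eta_C .$$
We observe $n$ independent copies of $(X,Y^T)$ and, independently, $n$ copies of $(X,Y^C)$. Both arms have covariate distribution $P$, so there is no confounding and no density ratio to estimate.

A *rule* is a map $g:\mathcal X\to\{-1,1\}$, where $1$ means "treat." Its loss is the fraction of units that receive the worse of their two outcomes:
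$$L(g)=\mathbb P\big(Y^T>Y^C,\ g(X)=-1\big)+\mathbb P\big(Y^T<Y^C,\ g(X)=1\big).$$
This is the expected conditional-difference loss $l_{0-1}$ of [8] for the predictor $g/2$. It is not identified, but its differences are:
$$L(g')-L(g)=\tfrac12\int\tau\,(g-g')\,dP. \tag{1}$$

Throughout, $\mathcal G$ is a class of rules that contains the constants $1$ and $-1$. We take $n\ge16$ and adopt the usual measurability conventions of VC theory. The letters $c,C$ denote positive absolute constants.

**Definition 1 (Two-model learner).** Let $\omega$ consist of all $2n$ covariates and an independent random seed. A two-model learner is a pair of arbitrary algorithms. The first maps $\omega$ and the treated outcomes to a score $f_T:\mathcal X\to\mathbb R$. The second maps $\omega$ and the control outcomes to a score $f_C:\mathcal X\to\mathbb R$. The learned rule is $\hat g(x)=1$ if $f_T(x)>f_C(x)$, and $\hat g(x)=-1$ otherwise.

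The two algorithms may be designed together with knowledge of $\mathcal G$, and $\hat g$ need not belong to $\mathcal G$. The definition covers differences of two SVMs, forests or neural networks, with tuning inside each arm and with any weights or representation computed from the pooled covariates. It excludes methods such as the X-learner [14], in which one fit uses outcomes from both arms.

The minimax regret of the two-model approach is
$$R_n(\mathcal G)=\inf_{\text{two-model learners}}\ \sup_{P,\eta_T,\eta_C}\Big[\mathbb E\,L(\hat g)-\inf_{g\in\mathcal G}L(g)\Big].$$

For comparison, a single model can minimize over $\mathcal G$ the empirical version of
$$\mathbb P\big(g(X)\ne Y^T\big)+\mathbb P\big(g(X)=Y^C\big)=1-\int\tau g\,dP .$$
By (1) and uniform convergence in each arm, its regret is at most $C\sqrt{d/n}$, where $d$ is the VC dimension of $\mathcal G$ (see [13]).

## 3 The Minimax Regret of Two Models

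**Definition 2 (Dual growth function).** The *cells* of rules $g_1,\dots,g_m$ are the nonempty level sets of $x\mapsto(g_1(x),\dots,g_m(x))$. Let $S^*(m)$ be the largest number of cells of $m$ rules from $\mathcal G$, and define
$$\Phi_n(\mathcal G)=\max_{m\ge1}\ \min\Big\{\frac1m,\ \sqrt{\frac{S^*(m)}{mn}}\Big\}.$$

Taking $m=1$ shows that $\Phi_n\ge n^{-1/2}$. The maximum is therefore attained at some $m\le\sqrt n$.

**Theorem 1.** *For every class $\mathcal G$ containing the constant rules, and every $n\ge16$,*
$$e^{-C\sqrt{\log n\,\log\log n}}\ \Phi_n(\mathcal G)\ \le\ R_n(\mathcal G)\ \le\ C\,(\log n)^2\,\Phi_n(\mathcal G).$$
*In addition, $R_n(\mathcal G)\ge c\,\Phi_n(\mathcal G)^4$. Both lower bounds hold even if $P$ is known, $\eta_T$ and $\eta_C$ take values in $[1/4,3/4]$, and $\operatorname{sign}\tau$ agrees $P$-almost surely with a rule in $\mathcal G$.*

All proofs are in the appendix. Since the constants are absolute, the class may change with $n$. For a fixed class, the theorem determines the exponent.

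**Corollary 1.** *Let $\mathcal G$ contain the constant rules, and let $D=\limsup_{m\to\infty}\log S^*(m)/\log m$ be its dual density. Then*
$$\limsup_{n\to\infty}\frac{\log R_n(\mathcal G)}{\log n}=-\frac1{1+\max(D,1)}.$$
*In particular, $R_n(\mathcal G)\le n^{-1/2+o(1)}$ if and only if $D\le1$. If $S^*(m)=m^{D+o(1)}$ with $D<\infty$, the limit superior is a limit.*

The lower bounds follow from a more precise statement. A *side* of a rule $g$ is one of the sets $\{g=1\}$ and $\{g=-1\}$. We regard the rule and the sign as part of the side, so $m$ rules have $2m$ sides.

**Definition 3 (Isolating tree).** An isolating tree of depth $\ell$ for $g_1,\dots,g_m$ is a rooted tree whose nodes are nonempty finite subsets of $\mathcal X$. Each internal node $v$ is partitioned by its children. Each child equals $v\cap S$ for a side $S$ of one of the rules, called its *label*. All leaves are singletons and have depth $\ell$. A node may have one child or many.

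**Theorem 2.** *Let $\mathcal G$ contain the constant rules. Suppose that $m$ rules in $\mathcal G$ have an isolating tree of depth $\ell\ge1$ with $N$ leaves, and let $P$ be uniform on its root. For every two-model learner, the supremum of the expected regret, over $[1/4,3/4]$-valued $\eta_T,\eta_C$ for which $\operatorname{sign}\tau$ agrees on the root with a rule in $\mathcal G$, is at least*
$$\frac{c}{\ell^{3}}\,\min\Big\{\frac1m,\ \sqrt{\frac N{mn}}\Big\}.$$

The proof rests on the fact that a score cannot increase all the way around a cycle. For each point $x$, we build a cycle of outcome models along which correct decisions would force the score at $x$ to rise. The cycle closes because it also lowers the success probability at $x$, in steps too small to detect. Some decision at $x$ must therefore be wrong. The main task is to make the cycles of many different points use the same learning problems, so that these errors add up to a large regret.

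We list some consequences.

1. *Stumps, linear rules, polynomial rules and trees.* Fix $p$ and let $\mathcal X=\mathbb R^p$. Suppose $\mathcal G$ contains the thresholds on single covariates and $S^*(m)=O(m^p)$. This covers stumps, linear rules, polynomial threshold rules of fixed degree [16], and axis-aligned decision trees of fixed size. Up to constants depending on the class,
$$n^{-1/(p+1)}(\log n)^{-3}\ \lesssim\ R_n\ \lesssim\ n^{-1/(p+1)}(\log n)^2 .$$
A single model has regret $O(n^{-1/2})$ for each of these classes.

2. *Unions of $k$ intervals on the line.* Here $S^*(m)\le2km+1$, so $R_n\le C(\log n)^2\sqrt{k/n}$. The VC dimension can be large, yet two models attain the single-model bound up to logarithms.

3. *One of $p$ binary covariates.* Let $\mathcal X=\{-1,1\}^p$ and $\mathcal G=\{\pm1,\pm x_1,\dots,\pm x_p\}$. Then $R_n\ge c\,p^{-4}$ for all $n\le2^p$. A single model reaches that regret with a number of units polynomial in $p$.

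## 4 A Nearly Minimax Two-Model Learner

Write $\Phi=\Phi_n(\mathcal G)$, $J=\lceil\log_2n\rceil$ and $n'=\lfloor n/2\rfloor$. Regret never exceeds $1$, so any learner satisfies the upper bound when $\Phi\ge1/J$. Assume that $\Phi<1/J$.

Let $m$ be the largest integer strictly below $1/\Phi$, and let $\kappa=n\Phi^2$. The definition of $\Phi$ gives
$$S^*(k)\le\kappa k\quad(1\le k\le m),\qquad \max\Big(J,\frac1{2\Phi}\Big)\le m\le\sqrt n,\qquad \kappa m<n\Phi. \tag{2}$$

**Ordering the covariate space.** A tuple $\mathbf g=(g_1,\dots,g_m)\in\mathcal G^m$ has fewer than $n$ cells. Order them lexicographically by their sign patterns. For a rule $F$ that is constant on cells, let $s(F)$ be its number of sign changes along this order.

Call the covariates of the first $n'$ treated units the *pilot points*, and let $P'$ be their empirical distribution. Define
$$\operatorname{cost}(\mathbf g,g)=\min_F\Big\{P'(F\ne g)+\frac{s(F)}{\kappa m}\Big\}, \tag{3}$$
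where $F$ ranges over the rules that are constant on the cells of $\mathbf g$.

**Lemma 1.** *Under (2), for any pilot points there is a finitely supported distribution on $\mathcal G^m$ such that $\mathbb E_{\mathbf g}\operatorname{cost}(\mathbf g,g)\le C(\log n)^2/m$ for every $g\in\mathcal G$.*

Both algorithms use the seed to draw the same tuple from this distribution. They pad the ordered list of cells with empty cells to length $2^J$ and build the complete binary tree over the list. Each node of this tree is a *block* of consecutive cells. Let $v_j(x)$ be the block at depth $j$ that contains $x$, for $j=0,\dots,J$.

**Computing the scores.** Each arm $A\in\{T,C\}$ uses its last $n'$ units to compute, for every block $v$,
$$Z^A_v=\frac1{n'}\,\#\{i:\ X_i\in v,\ Y_i^A=1\}.$$
Set $w=1/(n\Phi J)$ and $B=\lceil1/w\rceil+1$. Let $\xi$ be a fresh uniform variable on $[0,1)$, taken from the shared seed. The scores are
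$$r_v^A=\Big\lfloor \frac{Z_v^A}{w}+\xi\Big\rfloor,\qquad f_A(x)=\sum_{j=0}^J B^{\,j}\,r^A_{v_j(x)} .$$
Each $r_v^A$ is a digit in base $B$. Hence the sign of $f_T(x)-f_C(x)$ is decided by the deepest block containing $x$ on which the rounded counts differ. Neither algorithm knows which block this is. The subtraction makes the choice.

## 5 Generalization Bound

**Theorem 3.** *If $\Phi_n(\mathcal G)<1/\lceil\log_2n\rceil$, then for all $P,\eta_T,\eta_C$, the learner of Section 4 satisfies*
$$\mathbb E\,L(\hat g)\le\inf_{g\in\mathcal G}L(g)+C(\log n)^2\,\Phi_n(\mathcal G).$$

No smoothness is assumed, $P$ is unknown, and the optimal rule may lie outside $\mathcal G$.

The two terms in the definition of $\Phi_n$ have a direct meaning here. Up to logarithms, replacing a rule by one that is constant on the cells of $m$ random rules costs $1/m$. The replacement has about $\kappa$ sign changes, where $\kappa$ bounds $S^*(k)/k$. Competing with a rule that has $\kappa$ sign changes costs $\sqrt{\kappa/n}$.

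## 6 Discussion

We have characterized, up to $n^{o(1)}$, the worst-case price of fitting the two arms separately in a balanced randomized experiment with binary outcomes. The result supports the preference for a single model expressed in [8], although we do not analyze their particular SVM. For linear rules, the loss in exponent already appears with two covariates, and no choice of base learners removes it.

This is compatible with two-model methods winning on particular datasets. In the lower bound, the sign of the effect is simple, while its size and the baseline outcome are irregular. Further assumptions on those functions can change the rate.

Three questions remain open. We do not know whether the subpolynomial factor in Theorem 1 can be made polylogarithmic for every class. We make no claim that the distribution in Lemma 1 can be computed efficiently. Finally, our learner uses a shared seed and shared pilot covariates. The lower bounds also apply to learners that share less, but we have not shown that they are tight for such learners.

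## References

[1] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 1993.

[2] P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.

[3] S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 2021.

[4] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

[5] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 1989.

[6] E. Demaine, U. Feige, M. Hajiaghayi and M. Salavatipour. Combination can be hard: approximability of the unique coverage problem. *SIAM Journal on Computing*, 2008.

[7] D. Frauen et al. Treatment effect estimation for optimal decision-making. arXiv:2505.13092, 2025.

[8] S. T. Goh and C. Rudin. A minimax surrogate loss approach to conditional difference estimation. arXiv:1803.03769, 2018.

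[9] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

[10] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[11] E. H. Kennedy. Towards optimal doubly robust estimation of heterogeneous causal effects. arXiv:2004.14497, 2020.

[12] E. H. Kennedy, S. Balakrishnan, J. M. Robins and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*, 2024.

[13] T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 2018.

[14] S. R. Künzel, J. S. Sekhon, P. J. Bickel and B. Yu. Meta-learners for estimating heterogeneous treatment effects using machine learning. arXiv:1706.03461, 2017.

[15] X. Nie and S. Wager. Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*, 2021.

[16] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences*, 1993.

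[17] M. Qian and S. A. Murphy. Performance guarantees for individualized treatment rules. *Annals of Statistics*, 2011.

[18] Y. Zhao, D. Zeng, A. J. Rush and M. R. Kosorok. Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 2012.

# Appendix

## Proof of Theorem 2

Let $V$ be the root, so $|V|=N$, and fix a two-model learner. A *problem* is a pair $I=(\eta_T,\eta_C)$ of functions $V\to[1/4,3/4]$. It is *admissible* if $\operatorname{sign}\tau$ agrees on $V$ with a rule in $\mathcal G$. Let $e(I,x)$ be the probability, under $I$, that $\hat g(x)\ne\operatorname{sign}\tau(x)$.

Let $R$ be the supremum in the theorem. By (1), every admissible problem satisfies
$$\frac1N\sum_{x\in V}|\tau(x)|\,e(I,x)\le R. \tag{4}$$
The argument has five steps.

### 1. Every cycle forces an error

**Lemma 2.** *Fix $x\in V$ and an even $M\ge2$. Let $\eta_0,\dots,\eta_M$ and $\tilde\eta_1,\dots,\tilde\eta_M$ map $V$ to $[1/4,3/4]$, with $\eta_M=\eta_0$. Suppose that for each $j\ge1$,*
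$$\tilde\eta_j(x)>\eta_{j-1}(x),\qquad \tilde\eta_j=\eta_j\ \text{ on }V\setminus\{x\},\qquad |\tilde\eta_j(x)-\eta_j(x)|\le\tfrac16\sqrt{N/n}.$$
*Let $I_j=(\tilde\eta_j,\eta_{j-1})$ for odd $j$, and $I_j=(\eta_{j-1},\tilde\eta_j)$ for even $j$. Then $\sum_{j=1}^M e(I_j,x)\ge1/32$.*

*Proof.* The law of $\omega$ is the same in all problems. By Markov's inequality, with probability at least $1/2$, at most $4n/N$ of the $2n$ covariates equal $x$. Fix such an $\omega$.

Associate odd indices with the treated arm and even indices with the control arm. Let $P_j$ and $\tilde P_j$ be the conditional laws of that arm's outcome vector under $\eta_j$ and $\tilde\eta_j$. Note that $P_0=P_M$. Only units located at $x$ contribute to the likelihood ratio, and $\tilde\eta_j(1-\tilde\eta_j)\ge3/16$. Hence
$$\mathbb E_{P_j}\Big[\frac{dP_j}{d\tilde P_j}\Big]\le\Big(1+\frac{16}3\cdot\frac N{36n}\Big)^{4n/N}\le e^{16/27}<2 .$$
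Let $Q_j$ be $P_j$ conditioned on $\{dP_j/d\tilde P_j\le4\}$. This event has $P_j$-probability at least $1/2$, so $Q_j\le2P_j$ and $Q_j\le8\tilde P_j$.

Draw independent outcome vectors from $Q_1,\dots,Q_M$. Let $z_j$ be the score at $x$ that the corresponding arm's algorithm computes from the $j$th vector, and put $z_0=z_M$.

The correct decision in $I_j$ corresponds to $z_j>z_{j-1}$ for odd $j$, and to $z_j\ge z_{j-1}$ for even $j$. These inequalities cannot all hold. The two vectors in the $j$th inequality have joint law at most $16\,P_{j-1}\otimes\tilde P_j$, and $P_{j-1}\otimes\tilde P_j$ is their conditional law under $I_j$. The conditional error probabilities therefore sum to at least $1/16$. Averaging over $\omega$ proves the lemma. ∎

### 2. A prior with many symmetries

A *state* $\zeta$ leaves each node of the isolating tree blank or marks it with a number in $[0,1]$. Its *profile* $\varphi_\zeta:V\to[0,1]$ assigns to $y$ the first mark on the path from the root to $\{y\}$, or $0$ if the whole path is blank.

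Let $\nu$ be the law under which each node is marked independently with probability $1/(\ell+1)$, with independent uniform marks.

For $1\le t\le\ell$ and a side $S$, define a map $\sigma_{t,S}$ on states. It considers every node at depth $t-1$ that has a child labeled $S$. If exactly one of the node and that child is blank, it exchanges their contents. This map has two properties.

- **It preserves $\nu$ and is an involution.** The pairs involved are disjoint, and their contents are independent and identically distributed.
- **It does not change the profile on $S$.** If $y\in S$ lies in an affected parent, then $y$ lies in the child labeled $S$. The mark moves between two adjacent nodes on the path to $y$, so the first mark on that path is unchanged.

### 3. Moving between states through admissible problems

Set
$$a=\tfrac16\min\{1,\sqrt{mN/n}\},\qquad K=2\lceil\sqrt m\,\rceil,\qquad \delta=\frac1{32\ell},\qquad\gamma=\frac1{4K}.$$
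All our outcome models have the form $\frac12+a(\varphi+h)$, with a profile $\varphi:V\to[-1,1]$ and a *level* $h\in[0,1/2]$. They take values in $[1/4,3/4]$.

Given any state $\zeta$, depth $t$ and side $S$, write $\varphi=\varphi_\zeta$ and $\varphi'=\varphi_{\sigma_{t,S}\zeta}$. Let $\varphi^\circ$ equal $\varphi$ on $S$ and $-1$ off $S$. A *transfer* from $\zeta$ to $\sigma_{t,S}\zeta$ consists of four steps. Each step raises the level by $\delta$, and the profiles change as follows:
$$\begin{aligned}
\varphi\to\varphi^\circ\to\varphi'\to\varphi'\to\varphi'&\qquad\text{if }S=\{g=1\},\\
\varphi\to\varphi\to\varphi^\circ\to\varphi'\to\varphi'&\qquad\text{if }S=\{g=-1\}.
\end{aligned}$$
Each step defines a problem as in Lemma 2. The new model is $\eta_T$ at odd steps and $\eta_C$ at even steps, and the old model goes to the other arm.

The step into $\varphi^\circ$ raises the model on $S$ and lowers it off $S$. Its parity was chosen so that $\operatorname{sign}\tau=g$ in both cases. Every other step raises the model everywhere, because $\varphi'=\varphi$ on $S$ and $\varphi'\ge0$. For those steps $\operatorname{sign}\tau$ is constant.

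Thus all four problems are admissible, and in each of them $|\tau|=a\delta$ on $S$.

### 4. A random cycle for each point

Fix $x\in V$, and let $S_1,\dots,S_\ell$ be the labels on its path. All of them contain $x$.

Draw the contents of the nodes off this path from $\nu$. Let $\zeta^u$ be the resulting state in which the leaf $\{x\}$ has mark $u$ and the rest of the path is blank. Applying $\sigma_{\ell,S_\ell},\dots,\sigma_{1,S_1}$ in this order moves the mark $u$ to the root, where it makes the profile identically $u$.

Independently draw $U$ uniformly from $[0,1/2]$. The cycle starts at level $0$ and has three phases.

- **Descent.** Start from the state $\sigma_{1,S_1}\cdots\sigma_{\ell,S_\ell}\,\zeta^{U+1/2}$, whose profile is identically $U+1/2$. Perform the transfers for $t=1,\dots,\ell$. Since the maps are involutions, this reaches $\zeta^{U+1/2}$.
- **Lowering.** Take $K$ steps. Each raises the level by $\gamma$ and lowers the mark of $\{x\}$ by $1/(2K)$. This reaches $\zeta^U$.
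- **Ascent.** Perform the transfers for $t=\ell,\dots,1$. The final profile is identically $U$.

Let $\eta_0,\dots,\eta_M$ be the resulting models, where $M=8\ell+K$. The final level is $8\ell\delta+K\gamma=1/2$, so $\eta_M=\eta_0$. Since $K$ is even, $M$ is even and every transfer begins with an odd step.

At transfer steps, put $\tilde\eta_j=\eta_j$. At lowering steps, put $\tilde\eta_j=\eta_{j-1}+a\gamma$. The problem at a lowering step is admissible, with $|\tau|\equiv a\gamma$. At such a step, $\tilde\eta_j$ and $\eta_j$ differ only at $x$, where they differ by
$$\frac a{2K}\le\frac16\sqrt{N/n}.$$
At every step $\tilde\eta_j(x)>\eta_{j-1}(x)$. Writing $I_j^x$ for the problems of this cycle, Lemma 2 gives
$$\sum_{j=1}^M e(I^x_j,x)\ge\frac1{32} \tag{5}$$
for every realization of the cycle.

### 5. Averaging over points

For fixed $u_0\in[0,1/2]$, the law of $\zeta^{U+u_0}$ is $\nu$ conditioned on an event of probability
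$$\frac12\cdot\frac1{\ell+1}\Big(1-\frac1{\ell+1}\Big)^{\ell}\ \ge\ \frac1\Lambda,\qquad\Lambda=2e(\ell+1).$$
For fixed $x$, every state in the cycle is the image of such a state under a fixed $\nu$-preserving map. Its law is therefore at most $\Lambda\nu$. This bound does not depend on $x$.

Consider a position $j$ inside a transfer. The position determines the depth $t$ and the level. So $I^x_j=I_j(\zeta,S)$ depends only on the state $\zeta$ at the start of the transfer and on the side $S=S_t$, which contains $x$. By Step 3, inequality (4) applies to $I_j(\zeta,S)$ for every $\zeta$ and each of the $2m$ sides. Hence
$$\frac1N\sum_{x\in V}\mathbb E\,e(I^x_j,x)\le\Lambda\sum_S\mathbb E_{\zeta\sim\nu}\,\frac1N\sum_{x\in V\cap S}e\big(I_j(\zeta,S),x\big)\le\frac{2m\Lambda R}{a\delta}.$$

At a lowering position, the problem depends only on the state before the step. The same argument bounds the average by $\Lambda R/(a\gamma)$.

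Now average (5) over $x$ and over the cycle. Since $K^2\le16m$,
$$\frac1{32}\le\frac{\Lambda R}a\Big(\frac{16\ell m}{\delta}+\frac K\gamma\Big)=\frac{\Lambda R}{a}\big(512\,\ell^2m+4K^2\big)\le\frac{576\,\Lambda\,\ell^2m\,R}a .$$
Therefore $R\ge c\,a/(\ell^3m)$, which is the claim. ∎

## Proof of the Generalization Bound

We first prove Lemma 1, then analyze the scores, and finally pass from the pilot points to the population.

### 1. Proof of Lemma 1

A cell without pilot points can copy the value of a neighboring cell without adding a sign change. So the cost (3) depends only on the values of $\mathbf g$ and $g$ at the pilot points, and it defines a finite zero-sum game. By the minimax theorem, it suffices to fix a distribution $Q$ on rules and to bound the expected cost when $g,g_1,\dots,g_m$ are independent draws from $Q$.

For pilot points $z,z'$, let $\rho(z,z')=Q\{g:g(z)\ne g(z')\}$. They agree on $g_1,\dots,g_k$ with probability at most $e^{-k\rho(z,z')}$. By a union bound over pairs, the following holds with probability at least $1-1/n$: for all pairs and all $k\le m$,
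$$z,z'\text{ agree on }g_1,\dots,g_k\quad\Longrightarrow\quad\rho(z,z')\le\frac{3\log n}k. \tag{6}$$

Fix a tuple that satisfies (6). Choose one representative pilot point in each cell that has any. Given $g$, let $F$ take the value of $g$ at the representative, and fill the other cells by copying. By (6) with $k=m$,
$$\mathbb E_g\,P'(F\ne g)\le\frac{3\log n}m .$$

If two consecutive representatives first differ on $g_k$, their distance $\rho$ is at most $6(\log n)/k$. This follows from (6) for $k\ge2$ and is trivial for $k=1$.

Let $A_k$ count the consecutive pairs that first differ on one of $g_1,\dots,g_k$, with $A_0=0$. In lexicographic order, representatives with the same first $k$ signs are contiguous. So $A_k\le S^*(k)\le\kappa k$. Summation by parts gives
$$\mathbb E_g\,s(F)\le6\log n\sum_{k=1}^m\frac{A_k-A_{k-1}}k=6\log n\Big(\frac{A_m}m+\sum_{k<m}\frac{A_k}{k(k+1)}\Big)\le6\kappa\,(1+\log m)\log n .$$

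When (6) fails, a constant $F$ shows that the cost is at most $1$. Since $m\le n$, the expected cost is at most $C(\log n)^2/m$. ∎

### 2. Competing with a rule that has few sign changes

Condition on the pilot points and on $\mathbf g$. Fix a rule $F$ that is constant on cells, and extend it to the padding cells without adding sign changes. For a block $v$, put
$$\tau_v=\int_v\tau\,dP,\qquad\Delta_v=Z^T_v-Z^C_v,\qquad\varepsilon_v=\Delta_v-\tau_v .$$
The units used for the counts are independent of the pilot points. Hence $\mathbb E\,\varepsilon_v^2\le2P(v)/n'$, and
$$\sum_v\mathbb E\,\varepsilon_v^2\le\frac{2(J+1)}{n'}. \tag{7}$$

Let $v^-$ be the parent of $v$. Define $d_v=\operatorname{sign}(r^T_v-r^C_v)$ if the two digits differ, and $d_v=d_{v^-}$ otherwise. At the root, a tie gives $d_v=-1$. Then $\hat g=d_v$ on each leaf $v$.

The maximal blocks on which $F$ is constant partition the space. Each is the root or a child of a block that contains a sign change, so there are at most $2Js(F)+1$ of them. If $u$ is such a block and $F_u$ is the value of $F$ on it, telescoping gives
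$$\int_u\tau\,(F-\hat g)\,dP=\tau_u(F_u-d_u)+\sum_{v\text{ strictly below }u}\tau_v\,(d_{v^-}-d_v). \tag{8}$$

The first term is positive only if $d_u=-\operatorname{sign}\tau_u$. This requires $\Delta_u\operatorname{sign}\tau_u<w$, and hence $|\tau_u|\le w+|\varepsilon_u|$. Thus
$$\tau_u(F_u-d_u)\le2w+2|\varepsilon_u|\le4w+\frac{\varepsilon_u^2}{2w}.$$

A term of the sum in (8) is positive only if the digits at $v$ differ and $\tau_v\Delta_v<0$. Given the data, the digits differ with probability at most $|\Delta_v|/w$ over $\xi$. When $\tau_v\Delta_v<0$, we have $4|\tau_v||\Delta_v|\le\varepsilon_v^2$. Therefore
$$\mathbb E_\xi\big[\tau_v(d_{v^-}-d_v)\big]\le\frac{\varepsilon_v^2}{2w}.$$

Sum (8) over the maximal blocks. Each block of the tree appears at most once. By (1) and (7),
$$\mathbb E\,L(\hat g)-L(F)\le2w\big(2Js(F)+1\big)+\frac{J+1}{2n'w}\le\frac{4\,s(F)}{\kappa m}+C\,\Phi\log^2n. \tag{9}$$
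The last inequality uses $w=1/(n\Phi J)$, $\kappa m<n\Phi$ and $1/(n\Phi)\le\Phi$.

### 3. From the pilot points to the population

We use the relative deviation inequality of Vapnik and Chervonenkis ([1]; [4, Theorem 5.1]). Let a class of sets have at most $H$ traces on any $2n'$ points. The inequality implies that, with probability at least $1-\alpha$, every set $E$ in the class satisfies
$$P(E)\le2P'(E)+\frac{4\big(\log H+\log(4/\alpha)\big)}{n'}. \tag{10}$$

We first bound the VC dimension $d$ of $\mathcal G$. The points of a shattered set of size $\min(d,n)$ can be placed in distinct cells by $J$ rules. By (2),
$$\min(d,n)\le S^*(J)\le\kappa J<n,$$
so $d\le\kappa J$.

Now consider all sets $\{F\ne g\}$, where $g\in\mathcal G$ and $F$ is constant on the cells of some tuple in $\mathcal G^m$. By Sauer's lemma, the $m+1$ rules have at most $(n+1)^{d(m+1)}$ joint traces on $2n'\le n$ points. Given these traces, $F$ has at most $2^{S^*(m)}$ traces. Using (2) again,
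$$\log H\le\kappa J(m+1)\log(n+1)+\kappa m\le C\,n\Phi\log^2n .$$

Fix $g\in\mathcal G$, and let $F$ attain the minimum in (3). It depends only on $g$, the tuple and the pilot points, so (9) applies to it. By (1), $L(F)-L(g)\le P(F\ne g)$. Combining this with (9), and with (10) for $\alpha=1/n$, gives
$$\mathbb E\,L(\hat g)-L(g)\le4\,\mathbb E\operatorname{cost}(\mathbf g,g)+C\,\Phi\log^2n .$$
By Lemma 1 and $1/m\le2\Phi$, the right side is at most $C\Phi\log^2n$. Since $g$ was arbitrary, Theorem 3 follows. ∎

## Proof of Theorem 1

The upper bound is trivial if $\Phi_n\ge1/\lceil\log_2n\rceil$, and is Theorem 3 otherwise. For the lower bounds, we construct isolating trees.

**Lemma 3.** *Let $V_0$ consist of $N_0$ points in distinct cells of $g_1,\dots,g_m$. Let $\lambda=16(\lceil\log_2m\rceil+1)$, let $b\ge\lambda$, and put $\theta=\log\lambda/\log b$. There is an isolating tree on a subset of $V_0$ with at least $N_0^{1-\theta}$ leaves and depth $\max(1,\lceil b\log N_0\rceil)$.*

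*Proof.* We process a set $v$ with $|v|\ge2$ as follows, and recurse on the children.

*Case 1: some rule has at least $|v|/b$ points of $v$ on each side.* Split $v$ by this rule.

*Case 2: every rule has a small side, containing fewer than $|v|/b$ points of $v$.* At most one point of $v$ lies in no small side, since two such points would share a cell.

Choose $j$ uniformly from $\{1,\dots,\lceil\log_2m\rceil+1\}$, and select each small side independently with probability $2^{-j}$. Consider a point that lies in $r\ge1$ small sides. For some value of $j$ we have $r2^{-j}\in(1/4,1/2]$. For that value, the point lies in exactly one selected side with probability
$$r2^{-j}(1-2^{-j})^{r-1}\ge\tfrac18 .$$
Since $|v|-1\ge|v|/2$, some selection covers at least $|v|/\lambda$ points exactly once. Keep these points and discard the rest. The selected sides partition the kept points into children, each of size less than $|v|/b$.

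We claim that at least $|v|^{1-\theta}$ points of $v$ survive the recursion. This is clear for singletons. In Case 1 it follows by induction, because $t\mapsto t^{1-\theta}$ is subadditive. In Case 2, if $v_i$ are the children, then $b^\theta=\lambda$ gives
$$\sum_i|v_i|^{1-\theta}\ge\Big(\frac{|v|}b\Big)^{-\theta}\sum_i|v_i|\ge\frac{b^\theta}\lambda\,|v|^{1-\theta}=|v|^{1-\theta}.$$

Remove all discarded points from all nodes. Each child is then the intersection of its parent with its label, and the children partition the parent.

In both cases the recursion reduces the size of a set by a factor $1-1/b$ or smaller. The depth is therefore at most $\lceil b\log N_0\rceil$. Finally, extend shallow leaves by chains of identical singletons, each labeled by a side containing the point. ∎

Let $m\le\sqrt n$ attain the maximum that defines $\Phi_n$. Choose $m$ rules with $S^*(m)$ cells, and choose $N_0=\min(S^*(m),n)$ points in distinct cells. Then
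$$\min\Big\{\frac1m,\sqrt{\frac{N_0}{mn}}\Big\}=\Phi_n,$$
because both sides equal $1/m$ when $S^*(m)\ge n$.

Apply Lemma 3 with $b=\lambda\exp\sqrt{\log n\,\log\lambda}$. Since $\lambda\le C\log n$, both the depth and $N_0^\theta$ are at most $\exp(C\sqrt{\log n\,\log\log n})$. Theorem 2 now gives the first lower bound.

For the second, keep all $N_0$ points and split every node at depth $t-1$ by $g_t$. This is an isolating tree of depth $m$. Theorem 2 and $m\le1/\Phi_n$ give $R_n\ge c\,m^{-3}\Phi_n\ge c\,\Phi_n^4$. ∎

## Proof of Corollary 1 and the Examples

By Theorem 1, it suffices to prove the corollary with $\Phi_n$ in place of $R_n$.

Suppose $S^*(m)\le Am^{D'}$ for all $m$, where $A\ge1$ and $D'\ge1$. Treating $m\ge n^{1/(D'+1)}$ and $m<n^{1/(D'+1)}$ separately gives
$$\Phi_n\le\sqrt A\;n^{-1/(D'+1)}. \tag{11}$$
This applies to every $D'>\max(D,1)$. If $D=\infty$, we use $\Phi_n\le1$ instead.

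Conversely, $\Phi_n\ge n^{-1/2}$ always holds. If $1<D'<D$, then $S^*(m)\ge m^{D'}$ for infinitely many $m$. For each such $m$, we have $\Phi_n\ge1/m$ whenever $n\le m^{D'+1}$. Taking $n=\lfloor m^{D'+1}\rfloor$ proves the formula for the limit superior. If $S^*(m)=m^{D+o(1)}$, every large $m$ qualifies, and taking $m=\lceil n^{1/(D'+1)}\rceil$ gives the limit.

In Example 1, the upper bound follows from (11) with $D'=p$. For the lower bound, let $q$ be the smallest power of two with $q^{p+1}\ge n$. Repeated halving of the grid $\{1,\dots,q\}^p$ gives an isolating tree with $m=pq$ threshold rules, $N=q^p$ leaves and depth $p\log_2q$. Here $\sqrt{N/(mn)}\ge1/(pq)$, so Theorem 2 gives the stated bound.

Example 2 follows from $S^*(m)\le3km$ and (11). Example 3 is Theorem 2 with $m=\ell=p$ and $N=2^p$. ∎
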